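# How Fast Can Bi-Level Unlearning Converge? Lower Bounds for Arbitrary Step Sizes and Easy Forget Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Bi-level unlearning minimizes a retain loss over the minimizers of a forget loss. The algorithm BLUR was shown to reduce the squared forget gradient at rate $T^{-1/2}$ and the squared update at rate $T^{-1/4}$. We determine how far these rates can be improved in two settings.

First, under the original assumptions and with a fixed forget weight, BLUR's best worst-case rates are $T^{-2/3}$ and, up to a factor $\log^4T$, $T^{-1/3}$. For each large horizon, one instance defeats every sequence of step sizes below a given cap.

Second, suppose that forgetting alone is easy. The forget loss has a Lipschitz gradient and satisfies the Polyak–Łojasiewicz inequality with condition number arbitrarily close to one, and the initial point already minimizes it. In high dimension, every randomized algorithm still needs $\Omega(\epsilon^{-1}\delta^{-2})$ queries to reach forget gradient $\epsilon$ and retain residual $\delta$, provided both are small and $\delta\le 1/\log(1/\epsilon)$. Tuned BLUR matches this bound. For small constant $\delta$ the lower bound is $\epsilon^{-1+O(\delta)}$. This result concerns unbounded losses with no Lipschitz condition on the Hessian.

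Both lower bounds rest on a new smooth zero-chain whose largest gradient exceeds its guaranteed slope by only a constant or logarithmic factor.

## 1 Introduction

A language model that must forget some data has two objectives of unequal rank. Reisizadeh et al. [1] express this ranking as a simple bi-level problem: among the minimizers of a forget loss $f$, find one with small retain loss $r$. Their algorithm, BLUR, follows $\gamma\nabla f$ plus the component of $\nabla r$ orthogonal to $\nabla f$. Their guarantee is much slower than the $T^{-1}$ rate of gradient descent on a single loss. We ask how much of this slowdown can be avoided.

### 1.1 Challenges

**Can Better Step Sizes Help?** The analysis in [1] uses a constant step size, whereas a practitioner may use a schedule, a line search or occasional long steps. A lower bound covering all of these needs one instance that is hard along every possible trajectory.

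**Does Easy Forgetting Help?** In the MUSE-News experiment of [1], verbatim memorization disappears early and utility recovers gradually afterwards. This suggests separating the cost of forgetting from the cost of the hierarchy. Suppose gradient descent minimizes $f$ at a linear rate and $r$ is trivial to minimize. Standard hard instances then offer no obstruction, and any remaining difficulty must come from the geometry of the set of minimizers of $f$.

### 1.2 Our Contributions

**(1).** We determine the worst-case exponents of BLUR with a fixed weight $\gamma$ under the assumptions of [1]. The rates $T^{-1/2}$ and $T^{-1/4}$ improve to $T^{-2/3}$ and $T^{-1/3}$. No bounded sequence of step sizes improves the first by more than a constant or the second by more than $\log^4T$, even if it is chosen with full knowledge of the instance (Theorems 3.3 and 3.4).

**(2).** For smooth Polyak–Łojasiewicz (PL) forget losses, we prove that the dimension-free randomized query complexity is $\Theta(\epsilon^{-1}\delta^{-2})$ for small $\epsilon,\delta$ with $\delta\le1/\log(1/\epsilon)$ (Theorems 3.3 and 3.6). The lower bound holds when the Hessian of $f$ is almost everywhere as close as we like to a fixed rank-one projector, and $r$ is a known convex function of one coordinate. Thus the hierarchy of two easy losses can cost polynomially in $1/\epsilon$, although each alone costs at most logarithmically.

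**(3).** We construct a smooth zero-chain of length $N$ whose gradient norm is $O(\log N)$ everywhere and at least one on the unfinished part of the nonnegative orthant. A small loss in the exponent reduces $O(\log N)$ to a constant. The chain has smoother approximations at every scale, and these are also zero-chains (Lemma A.1).

### 1.3 Other Related Works

**Nonconvex Simple Bi-Level Optimization.** BLUR is closely related to dynamic barrier gradient descent (DBGD) [2] and to Bloop [3]. Cao et al. [4] proved discrete-time rates for DBGD that include the pair $T^{-2/3},T^{-1/3}$. Our upper bound adapts their argument, and we claim no novelty for it. Stochastic versions are analyzed in [5, 6]. We know of no earlier lower bound for these methods that holds for all step-size sequences.

**PL Lower Levels.** With Lipschitz gradients only, the penalty method of Shen, Xiao and Chen [7] needs $O(\epsilon^{-3})$ iterations when $\epsilon=\delta$. Our lower bound shows that this exponent is optimal. Under additional smoothness, Chen, Xu and Zhang [8] obtain $\tilde O(\epsilon^{-2})$ for small hyper-gradients. The deterministic lower bounds of [9, 10] for strongly convex lower levels have order $\epsilon^{-2}$ times a power of the condition number. Ours has order $\epsilon^{-3}$ with condition number near one.

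**Hard Instances.** We use the zero-chain method of Carmon et al. [11] and the idea of hiding a chain at random in high dimension [11, 12]. The gradient of their chain can have norm of order $\sqrt N$, which is too large for our purposes. Kornowski [13] built a Lipschitz chain for Goldstein stationarity. It is nonsmooth, and the ratio of its Lipschitz constant to its slope is polynomial in its length. Our gluing of approximations across scales follows the idea of Whitney's regularized distance [14].

## 2 Bi-Level Unlearning as an Oracle Problem

### 2.1 Preliminaries

The problem is
$$\min_{\theta\in\Theta} r(\theta),\qquad \Theta=\arg\min f .$$
Define the *retain residual*
$$\operatorname{res}(\theta)=\min_{\zeta\in\mathbb R}\|\nabla r(\theta)+\zeta\nabla f(\theta)\|.$$
A point is **$(\epsilon,\delta)$-stationary** if $\|\nabla f(\theta)\|\le\epsilon$ and $\operatorname{res}(\theta)\le\delta$. This is the criterion of [1], whose tolerances are $\epsilon^2$ and $\delta^2$. The criterion of [4] also requires $\zeta\ge0$, so our lower bounds apply to it as well.

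BLUR iterates $\theta_{t+1}=\theta_t-\eta_tu(\theta_t)$, where
$$u=\nabla r+\Big(\gamma-\frac{\langle\nabla f,\nabla r\rangle}{\|\nabla f\|^2}\Big)\nabla f. \tag{1}$$
We set $u=\nabla r$ where $\nabla f=0$. By orthogonality,
$$\|u\|^2=\gamma^2\|\nabla f\|^2+\operatorname{res}^2. \tag{2}$$
DBGD replaces the coefficient of $\nabla f$ in (1) by its positive part.

A general *algorithm* makes adaptive, possibly randomized queries and then outputs a point. A query reveals $f$ and $r$ on an arbitrarily small neighborhood of the queried point. In particular, it reveals their values and all derivatives that exist there.

### 2.2 Where the Difficulty Comes From

**Example 1.** Let $\theta=(x,y)$, $f=\frac12(y-h(x))^2$ and $r=-y$. Off the graph of $h$,
$$\operatorname{res}=\frac{\|\nabla h\|}{\sqrt{1+\|\nabla h\|^2}},\qquad \nabla^2 f=\mathbf n\mathbf n^\top-(y-h)\nabla^2h,\qquad \mathbf n=(-\nabla h,1).$$
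Within distance $\epsilon$ of the graph, $h$ may therefore have curvature $1/\epsilon$ without making $f$ less smooth. Finding a point of slope $\delta$ on a function with that curvature can take $\epsilon^{-1}\delta^{-2}$ queries [11].

Two obstacles separate this example from a lower bound. The term $\mathbf n\mathbf n^\top$ forces $h$ to have a bounded gradient, whereas the rescaled chain of [11] has gradients of order $\epsilon^{-1/2}$. Also, at distance $s$ from the graph we must replace $h$ by an approximation with curvature $O(1/s)$, and this approximation must not reveal a shortcut.

Our chain addresses both obstacles. It performs a soft binary search for the first unfinished coordinate and returns the progress made up to that point. Each decision mixes two branches with weights $\cos^2$ and $\sin^2$. The gradient created by a decision replaces the gradient lost by mixing, so bounds on the gradient norm do not deteriorate with depth. Stopping the search early gives the smoother approximations.

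## 3 Lower Bounds and Analysis

### 3.1 Convergence Analysis

**Assumption 3.1 (Function Assumptions).** The gradients of $f$ and $r$ are $L$-Lipschitz, $\|\nabla r\|\le G$, and both losses are bounded below. We write $\Delta_f=f(\theta_0)-\inf f$ and $\Delta_r=r(\theta_0)-\inf r$.

We call an instance *bounded* if also $|f|,|r|,\|\nabla f\|\le G$. This is the setting of [1].

**Assumption 3.2 (Easy Forgetting).** For some $\mu>0$ and all $\theta$, $\|\nabla f(\theta)\|^2\ge2\mu(f(\theta)-\inf f)$.

We first record the upper bounds to be matched.

**Theorem 3.3.** *Under Assumption 3.1, the following hold.*

*(a) For fixed $\gamma$, large $T$ and $\eta_t=T^{-1/3}$, BLUR satisfies*
$$\frac1T\sum_{t<T}\|\nabla f(\theta_t)\|^2=O(T^{-2/3}),\qquad \frac1T\sum_{t<T}\|u(\theta_t)\|^2=O(T^{-1/3}).$$

*(b) Let $\epsilon,\delta\le G$, $\eta_t=\epsilon/(8GL)$ and $\gamma=\delta^2/(8G\epsilon)$. Then BLUR visits an $(\epsilon,\delta)$-stationary point within*
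$$O\Big(1+\frac{LG\Delta_r}{\epsilon\delta^2}+\frac{LG^2\Delta_f}{\epsilon^2\delta^2}\Big)$$
*steps. If $\theta_0\in\Theta$, this is $O(\epsilon^{-1}\delta^{-2})$. Under Assumption 3.2, the same order holds from any start after $O(\log(1/\epsilon))$ gradient steps on $f$. The constants in these last two claims depend on the problem parameters.*

The proof is in Appendix B.

### 3.2 A Lower Bound for All Step Sizes

**Theorem 3.4.** *There are absolute constants $c,L,G>0$ with the following property. Let $T\ge2^{10}$ and $\gamma,\bar\eta>0$ satisfy*
$$\gamma\le c\sqrt T,\qquad \max\{1,\gamma\bar\eta\}\log^2T\le c(\gamma T)^{1/3}. \tag{3}$$
*Then there is a bounded instance of Assumption 3.1, in dimension $O(T)$, such that for every sequence $\eta_t\in[0,\bar\eta]$ and every $t<T$, BLUR satisfies*
$$\|\nabla f(\theta_t)\|^2\ge\frac{c}{(\gamma T)^{2/3}},\qquad \|u(\theta_t)\|^2\ge\operatorname{res}(\theta_t)^2\ge\frac{c\,\gamma^{2/3}}{T^{1/3}\log^4T}.$$
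*The same holds for DBGD.*

The proof is in Appendix C. It traps BLUR in a band where the two terms of its update have opposing effects of comparable size on the retain loss.

**Remark 3.5.** For fixed $\gamma$ and $\bar\eta$, condition (3) holds for all large $T$. It even permits step sizes of order $T^{1/3}/\log^2T$. Taking $\gamma=T^{-p/(3+p)}$ with fixed $p\ge0$ gives the lower bounds $T^{-2/(3+p)}$ and $T^{-(1+p)/(3+p)}/\log^4T$. These match the whole family of rates in [4, Theorem 5.5], and each of the two rates is matched separately.

### 3.3 A Lower Bound for All Algorithms

Let $\operatorname{hub}(t)=t^2/2$ for $|t|\le1$ and $\operatorname{hub}(t)=|t|-1/2$ otherwise.

**Theorem 3.6.** *There are absolute constants $c,C>0$ with the following property. Let $\alpha\in(0,1/2]$, $\epsilon\in(0,1/10]$ and $\delta\in(0,c\alpha]$. There is a dimension $d$, polynomial in $1/(\epsilon\delta)$, such that for every randomized algorithm on $\mathbb R^d\times\mathbb R$ making fewer than*
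$$c\Big(\frac{\alpha}{\epsilon\delta^2}\Big)^{1-C\delta/\alpha} \tag{4}$$
*queries, there is an instance on which its output is $(\epsilon,\delta)$-stationary with probability at most $1/4$. The instance satisfies:*

*(a) $r(x,y)=\operatorname{hub}(y-3)$, and $\theta_0=0$ minimizes $f$;*

*(b) the map $(x,y)\mapsto\nabla f(x,y)-(0,y)$ is $\alpha$-Lipschitz;*

*(c) Assumptions 3.1 and 3.2 hold with $L=1+\alpha$, $\mu=1-\alpha$, $G=1$ and $\Delta_r=5/2$.*

The proof is in Appendix D.

**Remark 3.7.** Fix $\alpha$. If $\delta\log(1/\epsilon)\le1$, then $(\epsilon\delta^2)^{C\delta/\alpha}\ge e^{-2C/\alpha}$, so (4) is $\Omega(\epsilon^{-1}\delta^{-2})$ and matches Theorem 3.3(b). In particular, the optimal rate for $\|\nabla f\|^2+\operatorname{res}^2$ on this class is $T^{-2/3}$. Higher-order queries, proposed as future work in [1], cannot improve it on this class. For small constant $\delta$, (4) is of order $\epsilon^{-1+O(\delta)}$.

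**Remark 3.8.** The losses in Theorem 3.6 are unbounded above. For $f$ this is unavoidable: a bounded $C^1$ function has arbitrarily small gradients at points nearly attaining its supremum, so it cannot be both nonconstant and PL.

## 4 Conclusion

With a fixed forget weight, bounded step sizes can improve BLUR's update rate from $T^{-1/4}$ to $T^{-1/3}$, and no further up to logarithms. Under the PL condition, the best dimension-free rate of any algorithm for $\|\nabla f\|^2+\operatorname{res}^2$ is $T^{-2/3}$, even when forgetting is complete at the start.

Two gaps remain: the factor $\log^4T$ in Theorem 3.4, and a factor $\epsilon^{-O(\delta)}$ in Theorem 3.6 when $\delta\gg1/\log(1/\epsilon)$. Our results are worst-case and high-dimensional. They give no lower bound for losses with uniformly Lipschitz Hessians or for particular language models.

## A The Preliminaries

Unnumbered constants $c,C$ are absolute and may change from line to line. Vector inequalities are coordinatewise. Hessians of functions with locally Lipschitz gradients are taken almost everywhere, and an almost-everywhere bound on the Hessian bounds the Lipschitz constant of the gradient. We fix a smooth even function $\omega:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and $0$ outside $(-2,2)$.

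**Lemma A.1 (A chain with bounded gradient).** *Let $\beta\in(0,1/10]$ and let $n\ge0$ be an integer. Put $\lambda=2+\beta$, $\Lambda=\lambda^n$ and $N=2^{n+1}-1$. There are $C^1$ functions $F^S:\mathbb R^N\to[0,38\Lambda]$, indexed by $S\ge1$, with the following properties, where $F=F^1$.*

*(a) $\nabla F^S\ge0$ and $\|\nabla F^S\|\le181/\beta$. Also $\partial_kF(z)=0$ if $z_k\ge4\Lambda$.*

*(b) $\operatorname{Lip}(\nabla F^S)\le C/S$ and $|F^S-F|\le CS/\beta^2$. Also $F^S=0$ for $S>\Lambda$.*

*(c) For $1\le i\le N$, if $z_k\le1$ for all $k\ge i$, then $F^S(z)=F^S(z_1,\dots,z_i,0,\dots,0)$.*

*(d) If $z\ge-1$ and $z_N\le1$, then $\|\nabla F(z)\|\ge1$.*

*Proof.* **Construction.** Let the gate $g$ equal $0$ on $(-\infty,1]$, $\sin^2(\frac\pi2(t-1))$ on $[1,2]$, and $1$ on $[2,\infty)$. Its derivative is Lipschitz, and
$$g'=\pi\sqrt{g(1-g)}. \tag{5}$$
Let $\varphi$ be the continuous function that equals $1$ on $[-1,2]$, vanishes outside $[-2,3]$, and is affine on the two remaining intervals. For $i\ge0$ define
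$$\ell_i=(3/2)^i+\beta\lambda^i,\qquad \rho_i(t)=\int_{-\infty}^t\varphi(\tau/\ell_i)\,d\tau\in[0,4\ell_i],$$
$$W_0=4\ell_0,\qquad W_{i+1}=2(W_i+\ell_i)+4\ell_{i+1}.$$

Let $U(z)$ and $V(z')$ be functions of disjoint blocks of coordinates, and let $z_*$ be the last coordinate of $z$. Their *join at level $i$* is
$$(U\oplus_iV)(z,z')=\big(1-g(z_*/\ell_i)\big)U(z)+g(z_*/\ell_i)\big(W_i+\ell_i+V(z')\big).$$
Set
$$F_0=\rho_0,\qquad F_{i+1}=F_i\oplus_i(F_i\oplus_i\rho_{i+1}), \tag{6}$$
where the two copies of $F_i$ use different coordinates. Then $F_i$ has $2^{i+1}-1$ coordinates, and its last coordinate enters only through $\rho_i$.

We also define truncations $F_{i,j}$ on the same coordinates. Put $F_{i,0}=F_i$. For $j\ge1$, put $F_{i,j}=0$ when $i\le j$, and continue with the recursion (6) for larger $i$. A join is a convex combination whose weights do not depend on the truncation, so induction gives
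$$0\le F_{i,j}\le W_i,\qquad 0\le F_i-F_{i,j}\le W_j. \tag{7}$$
In every join at level $i$, the jump $J=W_i+\ell_i+V-U$ therefore lies in $[\ell_i,W_{i+1}]$.

**Scales.** Since $1.5\ell_i\le\ell_{i+1}\le2.1\ell_i$, we have $W_{i+1}\le2W_i+11\ell_i$. Summing gives
$$W_i\le4.4\cdot2^i+22\cdot2^i+11\lambda^i\le38\lambda^i.$$
Put $\kappa_i=\lambda^i/\ell_i$ and $m_i=\kappa_i/\ell_i$. The sequence $\kappa_i$ increases and lies in $[10/11,1/\beta]$. Moreover,
$$\frac{W_{i+1}}{\ell_i}\le80\kappa_i,\qquad \frac{m_{i+1}}{m_i}\le\frac{2.1}{2.25}<1,\qquad m_0\le1,\qquad m_i\le\beta^{-2}\lambda^{-i}. \tag{8}$$

**Upper bound on the gradient.** We claim that each function in the construction that uses joins of level at most $i$ has a gradient $p+q$, where
$$p,q\ge0,\qquad \|p\|\le1,\qquad \|q\|\le180\kappa_i,$$
and the last coordinate of $q$ is zero.

For a ramp $\rho$, take $p=\rho'$ and $q=0$. For the zero function, take $p=q=0$. For a join at level $i$, write $g=g(z_*/\ell_i)$ and let $e_*$ be the unit vector of the coordinate $z_*$. By (5), we may take
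$$p=\big((1-g)p_U,\;gp_V\big),\qquad q=\big((1-g)q_U+be_*,\;gq_V\big),\qquad b=\pi\sqrt{g(1-g)}\,J/\ell_i.$$
The bounds on $J$ and (8) give
$$2g(1-g)\le b^2\le2(180\kappa_i)^2g(1-g). \tag{9}$$
Since $q_U\perp e_*$,
$$\|q\|^2=(1-g)^2\|q_U\|^2+g^2\|q_V\|^2+b^2\le(180\kappa_i)^2.$$
The other parts of the claim are immediate. In particular, $\nabla F_{n,j}\ge0$ and $\|\nabla F_{n,j}\|\le181/\beta$.

**Lower bound on the gradient.** Consider the untruncated functions and put $E=\|p\|^2+\|q\|^2$. As $p,q\ge0$, the squared gradient norm is at least $E$. We claim that $E\ge1$ whenever all coordinates are at least $-1$ and the last coordinate is at most $2\ell$, where $\ell$ is the scale of the last ramp.

This holds for a ramp because $\ell\ge1$. In a join at level $i$, induction gives $E_V\ge1$. If $g<1$, then $z_*<2\ell_i$. Since $U=F_i$, induction then also gives $E_U\ge1$. In either case, by (9),
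$$E=(1-g)^2E_U+g^2E_V+b^2\ge(1-g)^2+g^2+2g(1-g)=1.$$

**Smoothness.** The Hessian of a join at level $i$ is
$$\operatorname{diag}\big((1-g)\nabla^2U,\;g\nabla^2V\big)+\frac{g'}{\ell_i}\big(e_*\nabla J^\top+\nabla J\,e_*^\top\big)+\frac{g''J}{\ell_i^2}e_*e_*^\top .$$
Since $\|\nabla J\|\le C\kappa_i$ and $J\le80\kappa_i\ell_i$, the last two terms have norm at most $Cm_i$. Also $\operatorname{Lip}(\rho_i')\le1/\ell_i\le1.1m_i$. Hence (8) gives
$$\operatorname{Lip}(\nabla F_{n,j})\le C\sum_{i\ge j}m_i\le Cm_j. \tag{10}$$

**Chain property.** Property (c) is trivial for a ramp and for the zero function. It is also preserved by joins. If the index $i$ in (c) belongs to the block of $U$, then the gate is zero at both points in (c), and we use the property for $U$. Otherwise, only coordinates of $V$ change, and we use the property for $V$.

**Conclusion.** Put $F^1=F_n$. For $S>1$, put $F^S=F_{n,j}$, where $j$ is the least integer with $\lambda^j\ge S/\beta^2$. Then (7), (8) and (10) give (b). All ramps and gates are constant for arguments at least $3\ell_n$, and $3\ell_n\le4\Lambda$, which completes (a). Properties (c) and (d) were proved above. ∎

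The next lemma places the chain in a larger space and handles negative and distant queries.

**Lemma A.2 (Embedding).** *With the notation of Lemma A.1, let $R=6000\sqrt N\Lambda/\beta$. For an injection $\iota:[N]\to[d]$, write $x_\iota=(x_{\iota(1)},\dots,x_{\iota(N)})$. Define*
$$Q=\{x\in\mathbb R^d:x\ge0,\ \|x\|\le R\},\qquad \chi(x)=1-g(\|x\|/R-1),$$
$$P^S(x)=S\operatorname{hub}\big(\operatorname{dist}(x,Q)/S\big),\qquad H^S(x)=\chi(x)F^S(x_\iota)-P^S(x).$$
*Then $H^1\le38\Lambda$, and for an absolute constant $C_1\ge1$,*
$$\|\nabla H^S\|\le\frac{C_1}{\beta},\qquad \operatorname{Lip}(\nabla H^S)\le\frac{C_1}{S},\qquad |H^S-H^1|\le\frac{C_1S}{\beta^2}. \tag{11}$$
*Moreover, $\|\nabla H^1(x)\|\ge1/2$ whenever $x_{\iota(N)}\le1$ or $\|x\|\ge3R$.*

*Proof.* The function $P^S$ is the Moreau envelope of the convex function $\operatorname{dist}(\cdot,Q)$. If $\Pi$ denotes projection onto $Q$, then
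$$\nabla P^S(x)=\frac{x-\Pi x}{\max\{S,\operatorname{dist}(x,Q)\}}.$$
This gradient has norm at most one and is $1/S$-Lipschitz. Also $P^S\ge0$ and $|P^S-P^1|\le S/2$.

The cutoff $\chi$ equals $1$ for $\|x\|\le2R$ and $0$ for $\|x\|\ge3R$. It satisfies $\|\nabla\chi\|\le2/R$ and $\operatorname{Lip}(\nabla\chi)\le C/R^2$. Multiplying $F^S$ by $\chi$ thus adds at most $76\Lambda/R\le1/8$ to the gradient bound, and at most
$$C\big(1/(\beta R)+\Lambda/R^2\big)\le C/\Lambda$$
to the Hessian bound. Since $F^S=0$ for $S>\Lambda$, this proves (11).

For the last claim, write $\nabla H^1=v+w+e$, where
$$v=\chi\nabla[F(x_\iota)]\ge0,\qquad w=-\nabla P^1,\qquad \|e\|\le1/8.$$
If $\operatorname{dist}(x,Q)<1$, then $\|x\|\le2R$ and $x\ge-1$. The hypothesis then gives $x_{\iota(N)}\le1$, so $\|v\|\ge1$ by Lemma A.1(d). If $\operatorname{dist}(x,Q)\ge1$, then $\|w\|=1$.

It remains to rule out cancellation between $v$ and $w$. Write $x=x_+-x_-$ for the decomposition into positive and negative parts. The projection $\Pi x$ is the projection of $x_+$ onto the ball of radius $R$. Hence $w=c_-x_--c_+x_+$ with $c_\pm\ge0$, and $c_+=0$ unless $\|x_+\|>R$. As $x_+\perp x_-$ and $\|w\|\le1$, we get $c_+\le1/R$. By Lemma A.1(a),
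$$\langle v,w\rangle\ge-\frac{\langle v,x_+\rangle}{R}\ge-\frac{4\Lambda\sqrt N\cdot181}{\beta R}\ge-\frac18.$$
Therefore $\|v+w\|^2\ge3/4$, and $\|\nabla H^1\|\ge\sqrt3/2-1/8>1/2$. ∎

The last lemma turns approximations at all scales into a well-conditioned forget loss.

**Lemma A.3 (Gluing).** *Let $s_j=2^js_0>0$ and $a\in(0,1/4]$. Suppose the $C^1$ functions $h_j:\mathbb R^d\to\mathbb R$, $j\ge0$, satisfy*
$$\|\nabla h_j\|\le a,\qquad \operatorname{Lip}(\nabla h_j)\le a/s_j,\qquad |h_j-h_0|\le as_j. \tag{12}$$
*Put $\omega_0(t)=\omega(t/s_0)$ and $\omega_j(t)=\omega(t/s_j)-\omega(t/s_{j-1})$ for $j\ge1$. Define*
$$\phi_j(t)=\int_0^t\tau\omega_j(\tau)\,d\tau,\qquad f(x,y)=\sum_{j\ge0}\phi_j\big(y-h_j(x)\big). \tag{13}$$
*The sum is locally finite, and $\nabla f(x,y)-(0,y)$ is $C_2a$-Lipschitz for an absolute constant $C_2\ge4$. Moreover, $f=\frac12(y-h_0(x))^2$ wherever $|y-h_0(x)|<s_0/2$.*

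*Proof.* We have $\sum_j\phi_j(t)=t^2/2$, and
$$|\phi_j'|\le Cs_j,\qquad |\phi_j''|\le C,\qquad |\phi_j'''|\le C/s_j.$$
Each $\phi_j$ is constant on $|t|\ge2s_j$. For $j\ge1$, it vanishes on $|t|\le s_j/2$.

Write $z_j=y-h_j(x)$, so that $|z_j-z_0|\le as_j\le s_j/4$. A term of (13) with $j\ge1$ vanishes where $|z_0|<s_j/4$. This proves local finiteness and the last claim.

Call $j$ *active* if $j=0$ or $s_j/4\le|z_0|\le9s_j/4$. At most five indices are active at any point. For every other $j$, the function $\phi_j$ is constant near both $z_0$ and $z_j$. With $\mathbf n_j=(-\nabla h_j,1)$ and $e_y=(0,1)$, it follows that
$$\nabla^2f-e_ye_y^\top=\sum_{j\text{ active}}\Big[\phi_j''(z_j)\mathbf n_j\mathbf n_j^\top-\phi_j''(z_0)e_ye_y^\top-\phi_j'(z_j)\nabla^2h_j\Big],$$
where $\nabla^2h_j$ acts on the $x$-coordinates. Here
$$\|\mathbf n_j-e_y\|\le a,\qquad |\phi_j''(z_j)-\phi_j''(z_0)|\le Ca,\qquad \|\phi_j'(z_j)\nabla^2h_j\|\le Ca.$$
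Each bracket therefore has norm at most $Ca$. ∎

## B Proof of Theorem 3.3

Use a constant step size $\eta$ with $L\eta\le1$ and $L\eta\gamma\le1/4$. Write $a_t=\|\nabla f(\theta_t)\|$ and $b_t=\operatorname{res}(\theta_t)$. From (1),
$$\langle\nabla f,u\rangle=\gamma a_t^2,\qquad \langle\nabla r,u\rangle\ge b_t^2-\gamma Ga_t.$$
Smoothness and (2) give
$$f(\theta_{t+1})-f(\theta_t)\le-\tfrac12\eta\gamma a_t^2+\tfrac12L\eta^2b_t^2,$$
$$r(\theta_{t+1})-r(\theta_t)\le-\tfrac12\eta b_t^2+\eta\gamma Ga_t+\tfrac12L\eta^2\gamma^2a_t^2.$$
Let $X$ and $Y$ be the averages of $a_t^2$ and $b_t^2$ over $t<T$. Summing and applying Cauchy–Schwarz yields
$$X\le\frac{2\Delta_f}{\eta\gamma T}+\frac{L\eta}{\gamma}Y,\qquad Y\le\frac{2\Delta_r}{\eta T}+2\gamma G\sqrt X+L\eta\gamma^2X. \tag{14}$$
Substitute the first inequality into the second. Using $L^2\eta^2\gamma\le1/4$ and $2G\sqrt{L\eta\gamma Y}\le Y/4+4G^2L\eta\gamma$, we obtain
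$$Y\le\frac{4\Delta_r}{\eta T}+\frac{4L\gamma\Delta_f}{T}+4G\sqrt{\frac{2\gamma\Delta_f}{\eta T}}+8G^2L\eta\gamma. \tag{15}$$
Taking $\eta=T^{-1/3}$ in (14) and (15), and using (2), proves (a).

With the parameters in (b), the last term of (15) is $\delta^2/8$, and $L\eta/\gamma=\epsilon^2/\delta^2$. For $T$ a sufficiently large multiple of the stated bound, we get $Y\le\delta^2/3$ and $X\le2\epsilon^2/3$. Some iterate then satisfies $a_t^2/\epsilon^2+b_t^2/\delta^2\le1$, so it is $(\epsilon,\delta)$-stationary.

Finally, suppose Assumption 3.2 holds and run gradient descent on $f$ with step $1/L$. The gap $D_t=f(\theta_t)-\inf f$ satisfies
$$D_t-D_{t+1}\ge a_t^2/(2L)\ge(\mu/L)D_t,$$
so it falls below $\epsilon$ in $O(\log(1/\epsilon))$ steps. Whenever $D_t>0$, we also have
$$\sqrt{D_t}-\sqrt{D_{t+1}}\ge\frac{a_t^2}{4L\sqrt{D_t}}\ge\frac{\sqrt{2\mu}}4\,\|\theta_{t+1}-\theta_t\|.$$
Thus $r$ increases by at most $G\sqrt{8\Delta_f/\mu}$ in total. Starting BLUR from the resulting point gives the bound $O(\epsilon^{-1}\delta^{-2})$. ∎

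## C Proof of Theorem 3.4

**The instance.** Apply Lemma A.1 with $n=\lceil\log_2T\rceil$ and $\beta=1/n$. Then $T\le N\le4T$ and $T\le\Lambda\le4T$. Put
$$s=\Lambda^{-1/2},\qquad K=181n,\qquad \nu=\min\Big\{1,\frac1{2\gamma\bar\eta}\Big\},\qquad w_*=\Big(\frac{s^2}{2\gamma}\Big)^{1/3}.$$
If $c$ is small enough, condition (3) gives $s\le w_*$ and $8K^2w_*\le\nu$. Define
$$f(x,y)=-s^2F(x/s)+\tfrac12\nu y^2\omega(y),\qquad r(x,y)=-y\,\omega(y),\qquad \theta_0=(0,w_*/\nu).$$
By Lemma A.1, the values, gradients and Hessians of both losses are bounded by absolute constants. For the gradient of $f$, note that $Ks=O(\log T/\sqrt T)$.

**An invariant region.** Write $\theta_t=(x_t,y_t)$ and $w_t=\nu y_t$. We show by induction that, for all $t\le T$,
$$x_t\ge0,\qquad (x_t)_k=0\ \text{ for }k>t,\qquad w_*/2\le w_t\le8K^2w_*. \tag{16}$$
This holds at $t=0$. Suppose it holds at some $t<T$. Then $0<y_t\le1$, so
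$$\nabla f(\theta_t)=(v,w_t),\qquad \nabla r(\theta_t)=(0,-1),\qquad v=-s\nabla F(x_t/s).$$
Since $t<N$, Lemma A.1(a) and (d) give $v\le0$ and $s\le\|v\|\le Ks$. Lemma A.1(c), applied near $x_t/s$ with $i=t+1$, gives $v_k=0$ for $k>t+1$.

The coefficient of $\nabla f$ in (1) is
$$\zeta=\gamma+\frac{w_t}{w_t^2+\|v\|^2}>0.$$
Hence BLUR and DBGD take the same step, and $x_{t+1}=x_t-\eta_t\zeta v$ satisfies the first two parts of (16). The remaining coordinate obeys
$$w_{t+1}=(1-\tau)w_t+\tau\psi,\qquad \tau=\nu\gamma\eta_t\in[0,\tfrac12],\qquad \psi=\frac{\|v\|^2}{\gamma(w_t^2+\|v\|^2)}.$$

If $w_t\ge w_*$, then $w_{t+1}\ge w_*/2$. If $w_t\le w_*$, then
$$\psi\ge\frac{s^2}{\gamma(w_*^2+s^2)}\ge\frac{s^2}{2\gamma w_*^2}=w_*,$$
so $w_{t+1}\ge w_t\ge w_*/2$. In both cases,
$$\psi\le\frac{K^2s^2}{\gamma(w_*/2)^2}=8K^2w_*,$$
so $w_{t+1}\le8K^2w_*$. This proves (16).

**The two bounds.** Since $s^2\ge1/(4T)$, for every $t<T$ we have
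$$\|\nabla f(\theta_t)\|^2\ge\frac{w_*^2}{4}\ge\frac{1}{16(\gamma T)^{2/3}}$$
and
$$\operatorname{res}(\theta_t)^2=\frac{\|v\|^2}{w_t^2+\|v\|^2}\ge\frac{s^2}{65K^4w_*^2}\ge\frac{\gamma^{2/3}}{65K^4T^{1/3}}.$$
As $K=O(\log T)$, the theorem follows from (2). ∎

## D Proof of Theorem 3.6

**The instances.** With $C_1$ and $C_2$ from Lemmas A.2 and A.3, put
$$a=\alpha/C_2,\qquad \beta=4C_1\delta/a,\qquad s_0=5\epsilon,\qquad \sigma=\beta s_0,\qquad M=\frac1{760\,\beta\delta\epsilon}.$$
If $c$ is small enough, then $\delta\le\beta\le1/10$, and so $M\ge1$. Let $n$ be the largest integer with $\Lambda=(2+\beta)^n\le M$. Since $\log_2(2+\beta)\le1+\beta$,
$$N\ge2^n\ge\Lambda^{1-\beta}\ge(M/2.1)^{1-\beta}.$$
Thus $N$ is at least (4), with $C=4C_1C_2$ and a suitable $c$. Take
$$d=N+\lceil64R^2N^2\rceil,$$
which is polynomial in $1/(\epsilon\delta)$.

For an injection $\iota:[N]\to[d]$, use Lemma A.2 to define
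$$h_j(x)=4\delta\sigma\big(H^{2^j}(x/\sigma)-F(0)\big).$$
Since $4\delta C_1/\beta=a$, the three bounds in (11) become exactly those in (12). We also have
$$h_0(0)=0,\qquad h_0\le4\delta\sigma\cdot38\Lambda=\Lambda/M\le1.$$
Let $f_\iota$ be the loss (13), and let $r(x,y)=\operatorname{hub}(y-3)$.

Lemma A.3 gives property (b). Consequently, $\nabla f_\iota$ is $(1+\alpha)$-Lipschitz, and $f_\iota(x,\cdot)$ is $(1-\alpha)$-strongly convex. Near $y=h_0(x)$ this function equals $\frac12(y-h_0(x))^2$, so its minimum is zero and is attained there. Strong convexity now gives
$$|\partial_yf_\iota|\ge(1-\alpha)|y-h_0(x)|,\qquad |\partial_yf_\iota|^2\ge2(1-\alpha)f_\iota. \tag{17}$$
Together with $f_\iota(0)=0$, this proves (a) and (c).

**Stationary points lie at the end of the chain.** Let $\xi=x/\sigma$. We claim that $(x,y)$ is not $(\epsilon,\delta)$-stationary if
$$\xi_{\iota(N)}\le1\quad\text{or}\quad\|\xi\|\ge3R. \tag{18}$$
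Suppose $\|\nabla f_\iota(x,y)\|\le\epsilon$. By (17), $|y-h_0(x)|\le2\epsilon<s_0/2$. Hence $\nabla f_\iota$ is a multiple of $(-\nabla h_0(x),1)$. Also $y\le1+2\epsilon<2$, so $\nabla r=(0,-1)$. Under (18), Lemma A.2 gives $2\delta\le\|\nabla h_0(x)\|\le1$. Therefore
$$\operatorname{res}(x,y)\ge\frac{\|\nabla h_0(x)\|}{\sqrt{1+\|\nabla h_0(x)\|^2}}\ge\sqrt2\,\delta>\delta.$$

**Each query reveals at most one link.** Choose $\iota$ uniformly at random and fix the algorithm's random seed. Count the output as a final query, so that there are at most $N$ queries.

Let $f_\iota^{[t]}$ be defined like $f_\iota$, with each $F^S(z)$ replaced by $F^S(z_1,\dots,z_t,0,\dots,0)$. The bounds (12) still hold, so this function is well defined. It depends only on $\iota(1),\dots,\iota(t)$.

Consider a simulated run in which query $t$ is answered using $f_\iota^{[t]}$. Its $t$-th query $(\sigma\xi^t,y^t)$ depends only on $\iota(1),\dots,\iota(t-1)$. Call this query *safe* if
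$$\|\xi^t\|>4R\qquad\text{or}\qquad \xi^t_{\iota(k)}<1\ \text{ for all }k\ge t.$$

A vector of norm at most $4R$ has at most $16R^2$ coordinates that are at least one. Given $\iota(1),\dots,\iota(t-1)$, each later $\iota(k)$ is uniform on more than $d-N$ indices. A union bound over $t$ and $k$ shows that some query is unsafe with probability at most
$$\frac{16R^2N^2}{d-N}\le\frac14.$$

Safety is an open condition. The functions $f_\iota$ and $f_\iota^{[t]}$ agree near a safe query: in the first case $\chi$ vanishes there, and in the second case Lemma A.1(c) applies to every $F^S$. If all simulated queries are safe, induction on $t$ shows that the true run coincides with the simulated run. Its output then satisfies (18) and is not $(\epsilon,\delta)$-stationary.

The success probability, averaged over the seed and $\iota$, is thus at most $1/4$. Some fixed $\iota$ therefore has success probability at most $1/4$. ∎
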